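# DOMINATED CONVERGENCE SUFFICES FOR THE ASYMPTOTIC BAYES OPTIMALITY OF RELATIVE BELIEF TESTING UNDER SPARSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relative belief procedures test a point null by comparing its posterior and prior densities. Anonymous (2026) shows that, with a suitably scaled one-group prior, they are asymptotically Bayes optimal under sparsity (ABOS) for additive weighted 0–1 loss. The result comprises eight theorems, covering scalar and vector means, single and replicated observations, and known and estimated sparsity. Its proof constructs rejection thresholds, expands them uniformly, and compares them with a characterization of optimal thresholds. In this note, we derive all eight theorems from one short argument that does none of these things. The normalized risk is a single expectation under the alternative, and dominated convergence gives its limit. The same computation gives the oracle risk, so no earlier ABOS result is needed.

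## 1 INTRODUCTION

When only a few of many hypotheses are false, a natural benchmark for a testing procedure is the Bayes rule that knows how frequent and how strong the signals are. Bogdan et al. (2011) call this rule the Bayes oracle, and call a procedure ABOS if the ratio of its risk to the oracle risk tends to one.

For one-group priors, this property was first studied with heavy-tailed global–local hierarchies. Liang et al. (2026) obtained it from normal and uniform priors by using the relative belief ratio (Evans, 2015). Anonymous (2026), hereafter *the source paper*, extended their result to weighted losses and to every scale family whose base density is bounded, and is continuous and positive at the origin. The resulting rules are the generalized relative belief (GRB) procedures. We mark statements of the source paper with the prefix S.

Our proof rests on one observation. Let $W$ be the loss-weighted posterior odds in favor of a null hypothesis under the true model. The oracle rejects when $W<1$, and a GRB procedure rejects when $W<V$ for a random cutoff $V$. Under the alternative, $W$ tends to $0$ or $\infty$, while $V$ has a positive finite limit. The two rules therefore agree in the limit, and one inequality lets us pass to expectations.

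This gives three simplifications.

1. **No threshold analysis.** The shape of the GRB rejection region plays no role. We need no convexity, uniform expansion, Gaussian tail asymptotics, or criterion for fixed or random thresholds.
2. **No exponential concentration.** For the empirical Bayes scales, the mean and variance of one count are enough.
3. **One proof for all cases.** Theorem 4.3 contains the eight ABOS theorems of the source paper with no added hypothesis. The oracle risk is derived along the way.

## 2 RELATED WORK

**ABOS proofs via thresholds.** Bogdan et al. (2011) computed the oracle risk and characterized the fixed thresholds that are ABOS. Frommlet & Bogdan (2013) did so for increasing sample sizes, and Neuvial & Roquain (2012) gave nonasymptotic bounds for false discovery rate thresholding. Ghosh & Chakrabarti (2026a) avoid localizing a random threshold for a step-down procedure. They use order statistics and take the oracle risk from Bogdan et al. (2011).

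**ABOS proofs for relative belief procedures.** The closest works are Liang et al. (2026) and the source paper. Our description of the former relies on its abstract and on the account in the latter. It treats normal and uniform priors, whose relative belief ratios are explicit, under symmetric loss, and it develops a criterion for random thresholds. The source paper contains the only earlier proof we know for general priors. It shows by strict log-convexity that each ray has a unique threshold, expands these thresholds uniformly, and applies fixed and random threshold criteria. The procedures, the scales and the statement of Theorem 4.3 are due to these two papers.

**Ideas used here.** Writing a testing risk as one integral of a likelihood ratio is classical. See Devroye et al. (1996, Chapter 2), or Ghosh & Chakrabarti (2026b, equation (9)) for a related formula in the ABOS setting. Reading error probabilities from the limit law of a normalized log-likelihood ratio is the idea behind Stein's lemma and the information-spectrum method (Han, 2003). Frommlet et al. (2010) use dominated convergence within their threshold-based computation of the oracle risk.

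The approximation of a diffuse prior by its height at zero appears in uniform form as Lemma S3.8, and we prove the pointwise form that we need. The sparsity estimator is from van der Pas et al. (2014) and was used for testing by Ghosh et al. (2016). Our computation of its mean follows the source paper. What we add is the comparison of $W$ with $V$ and the dominating bound (10), which together replace the threshold theory.

## 3 THE ABOS PROPERTY OF GENERALIZED RELATIVE BELIEF PROCEDURES IN THE STANDARDIZED NORMAL MEANS PROBLEM

### 3.1 Model and Bayes Oracle

Fix $k\ge1$. Independently for $i=1,\dots,m$, let
$$
\mu_i\sim(1-p)\delta_{\{0\}}+pN_k(0,\gamma\Sigma),\qquad X_{1i},\dots,X_{ni}\mid\mu_i\overset{\text{i.i.d.}}{\sim}N_k(\mu_i,\Sigma),
$$
where $p\in(0,1)$, $\gamma>0$, and $\Sigma$ is known and positive definite. The hypotheses are $H_{0i}:\mu_i=0$ and $H_{Ai}:\mu_i\ne0$. Put
$$
Y_i=\sqrt n\,\Sigma^{-1/2}\overline X_i,\qquad g=n\gamma,\qquad s=\sqrt{1+g}.
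$$
The sufficient statistic $Y_i$ has the $N_k(0,I)$ density $\varphi$ under $H_{0i}$, and the density $q(y)=s^{-k}\varphi(y/s)$ under $H_{Ai}$.

A false rejection costs $\delta_0>0$ and a missed signal costs $\delta_A>0$. Write $\delta=\delta_0/\delta_A$ and $f=(1-p)/p$. If $\psi_i$ is the indicator of rejecting $H_{0i}$, the Bayes risk is
$$
R=\sum_{i=1}^m\big[(1-p)\delta_0\,\mathbb P(\psi_i=1\mid H_{0i})+p\delta_A\,\mathbb P(\psi_i=0\mid H_{Ai})\big].\tag{1}
$$
All model and loss parameters except $k$ may depend on $m$.

**Definition 3.1.** *The Bayes oracle rejects $H_{0i}$ when $q(Y_i)>\delta f\varphi(Y_i)$. Denote its risk by $R^{\rm BO}$. A procedure with risk $R$ is ABOS if $R/R^{\rm BO}\to1$ as $m\to\infty$.*

**Assumption 3.2.** *We have $p\to0$, $g\to\infty$, and $2\log(\delta f)/g\to C\in(0,\infty)$.*

### 3.2 Generalized Relative Belief Procedures

Appendix B proves the two results of this subsection.

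**Definition 3.3** (Scale family and GRB procedure)**.** *Fix a bounded probability density $h$ on $\mathbb R^k$ that is continuous at $0$ and has $h(0)>0$. For $\tau>0$, set*
$$
\pi_\tau(\mu)=\tau^{-k/2}|\Sigma|^{-1/2}h\big(\Sigma^{-1/2}\mu/\sqrt\tau\big).
$$
*Let $\mathrm{RB}_i$ be the ratio of the posterior density to the prior density at $\mu_i=0$ under this prior. The GRB procedure rejects $H_{0i}$ when $\mathrm{RB}_i<1/\delta$.*

**Proposition 3.4.** *With $t=n\tau$,*
$$
\mathrm{RB}_i=\frac{\varphi(Y_i)}{t^{-k/2}\,\bar h_t(Y_i)},\qquad\text{where}\quad \bar h_t(y)=\int_{\mathbb R^k} h\Big(\frac{y-u}{\sqrt t}\Big)\varphi(u)\,du.\tag{2}
$$

A data-dependent scale is substituted into (2). We call $\tau$ *symmetric* if it is a positive measurable function of $(Y_1,\dots,Y_m)$ that is invariant under permutations. Deterministic scales are symmetric. Write $\mathbb E_A$ for expectation given $H_{A1}$, and $F_k$ for the $\chi^2_k$ distribution function.

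**Theorem 3.5.** *Suppose Assumption 3.2 holds.*

*(i) The oracle risk satisfies $R^{\rm BO}/(mp\delta_A)\to F_k(C)$.*

*(ii) Let $\tau$ be symmetric, and put $B_m=f\,\{s^2/(n\tau)\}^{k/2}$. Suppose that*
$$
\mathbb E_A|B_m-b|\to0\quad\text{for some constant } b\in(0,\infty).\tag{3}
$$
*Then the GRB risk satisfies $R/(mp\delta_A)\to F_k(C)$, and the GRB procedure is ABOS.*

## 4 THE ABOS PROPERTY IN THE UNIVARIATE AND MULTIVARIATE NORMAL MEANS PROBLEMS

We now turn to the regimes and scales of the source paper. Appendix C contains the proofs.

### 4.1 Asymptotic Regimes and Estimated Sparsity

The first regime below follows Bogdan et al. (2011) and its multivariate extension by Qin & Ghosh (2025). The second follows Frommlet & Bogdan (2013).

**Assumption 4.1.** *We have $p\to0$, $\log\delta=o(\log p)$, and one of the following.*

- **(BC)** *$n=1$, $\gamma\to\infty$, and $\log\{(\delta f)^2\gamma^k\}/\gamma\to C\in(0,\infty)$.*
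- **(FB)** *$\gamma$ is fixed, $n\to\infty$, and $2\log(1/p)/n\to\widetilde C\in(0,\infty)$. In this case set $C=\widetilde C/\gamma$.*

Here $\log(\delta f)\sim\log(1/p)$, and in (BC) we have $\log\gamma/\gamma\to0$. Hence either regime implies Assumption 3.2, together with
$$
s^2\sim g\sim(2/C)\log(1/p).\tag{4}
$$

When $p$ is unknown, fix $d_1\ge1$ and $d_2\ge2$, and define
$$
N=\sum_{i=1}^m\mathbf 1\{\|Y_i\|^2>d_2\log m\},\qquad \widehat p=\max\Big\{\frac1m,\frac N{d_1m}\Big\}.\tag{5}
$$
Since $d_1\ge1$, we have $1/\widehat p=\min\{m,\ d_1m/\max(1,N)\}$. This is the expression in equations (9), (14), (18) and (22) of the source paper.

**Lemma 4.2.** *Suppose Assumption 4.1 holds and $p\propto m^{-\beta}$ with $0<\beta<1$. Then $\mathbb E_A|\widehat p/p-\kappa|\to0$, where $\kappa=\{1-F_k(d_2C/(2\beta))\}/d_1>0$.*

### 4.2 The ABOS Property with Known and Estimated Sparsity

**Theorem 4.3** (Main theorem; Anonymous, 2026)**.** *Fix $k\ge1$ and a density $h$ as in Definition 3.3, and suppose Assumption 4.1 holds. The GRB procedure is ABOS in each of the following cases.*

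*(a) The scale $\tau$ is deterministic, and $\tau/\{p^{-2/k}\log(1/p)\}$ in (BC), or $\tau/p^{-2/k}$ in (FB), has a limit in $(0,\infty)$.*

*(b) We have $p\propto m^{-\beta}$ with $0<\beta<1$, and $\tau=\widehat p^{\,-2/k}\log m$ in (BC), or $\tau=\widehat p^{\,-2/k}$ in (FB).*

In case (b), $\log\delta=o(\log p)$ is equivalent to the source paper's condition $\log\delta=o(\log m)$. The eight theorems are recovered as follows, with $\Sigma=1$ when $k=1$.

| Regime and scale | $k=1$ | $k\ge2$ |
|---|---|---|
| (BC), case (a) | Theorem S3.10 | Theorem S4.7 |
| (BC), case (b) | Theorem S3.12 | Theorem S4.8 |
| (FB), case (a) | Theorem S3.16 | Theorem S4.14 |
| (FB), case (b) | Theorem S3.17 | Theorem S4.15 |

## 5 DISCUSSIONS

The proof shows what each hypothesis does. The conditions on $h$ give the cutoff $V$ a positive finite limit, and boundedness of $h$ also supplies the dominating function. The order $n\tau\asymp p^{-2/k}\log(1/p)$ makes the height of the prior comparable to the height $p\,q(0)$ of the true signal component, which is what (3) expresses.

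Two side conditions of the source paper are never used: the upper bound on $\delta$ in (FB), and the bounds on the eigenvalues of $\Sigma$. Moreover, $\widehat p$ may be replaced by any positive symmetric estimator for which $\widehat p/p$ converges in mean, given $H_{A1}$, to a positive constant. No rate is required.

Condition (3) is only a sufficient condition. We do not recover the source paper's auxiliary threshold expansions or its necessary conditions for fixed thresholds, since the main theorem does not need them.

## AI USE STATEMENT

This note, including its proofs, was produced by an AI language model. It has not been refereed or formally verified.

## REPRODUCIBILITY STATEMENT

The note involves no data or computation. Appendices B and C prove every result using only elementary probability.

## A ORGANIZATION AND NOTATION

The central argument is in Section B.2. Appendix C checks condition (3) for the scales of Theorem 4.3.

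Limits are taken as $m\to\infty$. We write $x_m\sim y_m$ for $x_m/y_m\to1$, and $p\propto m^{-\beta}$ when $pm^\beta$ is a positive constant.

We realize the laws of the data given $H_{A1}$, for all $m$, on one probability space. Take a single $Z\sim N_k(0,I)$. For each $m$, set $Y_1=sZ$, and draw $Y_2,\dots,Y_m$ i.i.d. with density $(1-p)\varphi+pq$, independently of $Z$. Almost sure statements refer to this space.

## B PROOFS FOR SECTION 3.2

### B.1 Proof of Proposition 3.4

*Proof.* Put $\theta=\sqrt n\,\Sigma^{-1/2}\mu_i$. Under the prior $\pi_\tau$, the density of $\theta$ is $t^{-k/2}h(\theta/\sqrt t)$, and $Y_i\mid\theta\sim N_k(\theta,I)$. By convolution, $Y_i$ has marginal density $t^{-k/2}\bar h_t$. By sufficiency and Bayes' formula, $\mathrm{RB}_i$ is the null likelihood $\varphi(Y_i)$ divided by this marginal density at $Y_i$. This last step is the Savage–Dickey identity (Dickey, 1971). □

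### B.2 Proof of Theorem 3.5

*Proof.* We treat the oracle and the GRB procedure together.

**Step 1: the risk is one expectation.** By symmetry, the $m$ terms of (1) are equal. The joint density of $(Y_1,\dots,Y_m)$ given $H_{01}$ is $\varphi(Y_1)/q(Y_1)$ times its density given $H_{A1}$. Hence, even when $\psi_1$ depends on all the $Y_i$,
$$
\frac R{mp\delta_A}=\mathbb E_A L,\qquad L=W\psi_1+1-\psi_1,\qquad W=\delta f\,\frac{\varphi(Y_1)}{q(Y_1)}.\tag{6}
$$
Substituting $Y_1=sZ$ and using Assumption 3.2 gives
$$
W=\exp\Big\{\frac g2\big(C_m-\|Z\|^2\big)\Big\},\qquad C_m=\frac{2\log(\delta fs^k)}g\to C.\tag{7}
$$
By Definition 3.1, formula (2) and the identity $q(Y_1)=s^{-k}\varphi(Z)$, both rules have the form $\psi_1=\mathbf 1\{W<V\}$, where
$$
V=1\quad\text{for the oracle},\qquad V=\frac{B_m\,\bar h_t(sZ)}{\varphi(Z)}\quad\text{for GRB}.\tag{8}
$$

**Step 2: $V$ has a limit in $(0,\infty)$.** Only GRB needs an argument. It suffices to show that every subsequence has a further subsequence along which $\mathbb E_AL\to F_k(C)$. By (3), we may therefore restrict $m$ to a subsequence along which $S=\sum_m|B_m-b|$ has finite expectation. Then, almost surely, $B_m\to b$ and $B_m\le b+S$. (For a deterministic scale, $B_m$ is a convergent sequence of numbers and no subsequence is needed.)

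Since $f\to\infty$, we get $s^2/t=(B_m/f)^{2/k}\to0$. As $s\ge1$, it follows that $(sZ-u)/\sqrt t\to0$ for every $u$. The density $h$ is bounded and continuous at $0$, so bounded convergence in (2) gives $\bar h_t(sZ)\to h(0)$. Thus $V\to b\,h(0)/\varphi(Z)\in(0,\infty)$ almost surely.

**Step 3: $L$ converges.** If $\|Z\|^2<C$, then $W\to\infty$ by (7), so eventually $\psi_1=0$ and $L=1$. If $\|Z\|^2>C$, then $W\to0$, so eventually $\psi_1=1$ and $L=W\to0$. Therefore
$$
L\to\mathbf 1\{\|Z\|^2<C\}\quad\text{almost surely}.\tag{9}
$$

**Step 4: $L$ is dominated.** If $L>1$, then $\psi_1=1$, and so $1<L=W<V$. This cannot happen for the oracle. For GRB, take $m$ large enough that $C_m\le C+1$. By (7), the inequality $W>1$ forces $\|Z\|^2<C+1$. Then (8) gives $V\le KB_m$, where $K=(2\pi)^{k/2}e^{(C+1)/2}\sup h$. Consequently,
$$
0\le L\le1+KB_m\le1+K(b+S),\tag{10}
$$
and the last expression is integrable and free of $m$.

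For both rules, dominated convergence now yields $\mathbb E_AL\to\mathbb P(\|Z\|^2<C)=F_k(C)$. Since $F_k(C)>0$, the ratio of the two risks tends to one. □

## C PROOFS FOR SECTION 4

### C.1 Proof of Lemma 4.2

*Proof.* Given $H_{A1}$, the count $N$ is a sum of $m$ independent indicators. All but the first have mean
$$
r=(1-p)\,\mathbb P(\|Z\|^2>d_2\log m)+p\,\mathbb P(s^2\|Z\|^2>d_2\log m).
$$
Thus $|\mathbb E_AN-mr|\le1$ and $\operatorname{Var}_AN\le\mathbb E_AN$.

Fix $\lambda\in(\beta,1)$. Since $d_2\ge2$, Markov's inequality for $e^{\lambda\|Z\|^2/2}$ bounds the first probability by $(1-\lambda)^{-k/2}m^{-\lambda}=o(p)$. By (4), $s^2\sim(2\beta/C)\log m$, so the second probability tends to $d_1\kappa$. Hence $r/p\to d_1\kappa$.

Because $mp\to\infty$, the variable $N/(d_1mp)$ has mean tending to $\kappa$ and variance tending to zero. It therefore converges to $\kappa$ in mean. By (5), it differs from $\widehat p/p$ by at most $1/(mp)$, which tends to zero. □

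### C.2 Proof of Theorem 4.3

*Proof.* Assumption 3.2 and relation (4) hold, as shown in Section 4.1. Put $p^*=p$ in case (a) and $p^*=\widehat p$ in case (b). Each scale in the theorem is symmetric and satisfies
$$
n\tau=c_m\,(p^*)^{-2/k},
$$
where $c_m$ is deterministic and $c_m/\log(1/p)$ has a limit in $(0,\infty)$. Indeed:

- In (BC), we have $c_m=\tau p^{2/k}$ in case (a), where the limit is assumed. In case (b), $c_m=\log m\sim\beta^{-1}\log(1/p)$.
- In (FB), the ratio $c_m/n$ has a positive finite limit in both cases, and $n\sim(2/\widetilde C)\log(1/p)$.

It follows that
$$
B_m=(1-p)\Big(\frac{s^2}{c_m}\Big)^{k/2}\cdot\frac{p^*}p.
$$
The factor multiplying $p^*/p$ is deterministic and, by (4), has a limit in $(0,\infty)$. The ratio $p^*/p$ equals $1$ in case (a), and converges in mean to $\kappa>0$ in case (b) by Lemma 4.2. So (3) holds, and the procedure is ABOS by Theorem 3.5. □
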